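\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\Un}{\mathbf{u}}
\newcommand{\rul}{\leftarrow}
\newcommand{\gd}{\Rightarrow}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\DFS}{\mathrm{DFS}}
\newcommand{\ps}{\textbf{LPC(ID)}}

\begin{document}
\title{Eliminating Non-Total Definitions from PC(ID) in Linear Size, Using New Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic PC(ID) adds inductive definitions, under the two-valued well-founded semantics, to propositional logic. The completeness theorem for its sequent calculus \ps{} requires certain definitions to be total. We ask how much a formula must grow when it is rewritten, with new atoms, to meet this requirement. We show that a constant factor suffices, size being the number of symbol occurrences. For every definition we construct a positive definition and a propositional formula of linear size. Together they have exactly one model for each interpretation of the original open atoms, and this model displays the three-valued well-founded model. Hence every PC(ID)-formula has linear-size translations, bijective on models, into one positive definition with propositional constraints and into a normal program under the stable semantics. This removes the logarithmic factor of level mappings. No local translation achieves this. If one template is instantiated per rule and new atoms are shared only along dependencies, then $(1+o(1))\log n/\log\log n$ atoms per dependency are necessary and sufficient for definitions with at most $n$ defined atoms.
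\end{abstract}

\section{Introduction}

This paper concerns the role of totality in PC(ID), the propositional fragment of the logic FO(ID) of Denecker and Ternovska~\cite{DT08}. We first recall why totality matters.

A definition in PC(ID) is a set of rules. Given values for its open atoms, the well-founded semantics~\cite{VRS91} makes each defined atom true, false or unknown. The definition holds in an interpretation if nothing is left unknown and the computed values are those of the interpretation. It is \emph{total} if nothing is ever left unknown. Positive definitions are total, while $\{P\rul\neg Q,\ Q\rul\neg P\}$ is not. The latter has two stable models but no model in PC(ID).

Hou, Wittocx and Denecker~\cite{HWD} introduced the sequent calculus \ps{} for this logic, and totality shapes their results. Their rule for introducing a definition on the right is sound only for total definitions. Their completeness theorem assumes that the definitions occurring negatively in the antecedent or positively in the succedent are total. They also prove that totality is co-NP-complete, and remark that they cannot state it as a sequent. They nevertheless describe their fragment as only slightly restricted.

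We ask how slight the restriction is. \emph{How much must a formula grow if all its definitions are to be made total?} We allow new atoms, as three of the four definition rules of \ps{} do. Those rules produce their new formulas by copying and renaming the rules of a definition one at a time. So we also ask whether a construction of this local kind can do the job.

Known methods give superlinear bounds. Let a definition have size $s$ and $n$ defined atoms. Unrolling the alternating fixpoint~\cite{VG93} gives size $O(sn)$. Pelov and Ternovska~\cite{PT05} characterize the models by inequalities between levels of atoms. Writing the levels in binary gives size $O(s\log n)$, which is the best earlier bound known to us. The direct correspondences with answer set programming~\cite{MGD04,LT11} assume totality from the start.

The obstacle to a linear bound is easy to describe. A positive definition can check a system of \emph{strict} inequalities without writing down any numbers, since such a system is solvable exactly when it has no cycle. But the atoms of an unfounded set become false simultaneously, so \emph{equalities} between levels are needed as well. Moreover, levels are not unique, whereas we want models to correspond one to one. We overcome both difficulties by describing a depth-first search with strict inequalities.

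Our contributions are the following.
\begin{enumerate}
\item For any definition, total or not, we describe its three-valued well-founded model by a positive definition and a propositional formula of size $O(s)$. All new atoms are determined by the original open atoms (Theorem~\ref{th:main}).
\item We derive linear-size translations of arbitrary PC(ID)-formulas and sequents into the complete fragment of \ps, and of formulas into normal programs. Totality is expressed by a sequent of linear size. All of these use new atoms (Corollaries~\ref{co:formula}--\ref{co:asp}).
\item We determine the cost of local translations, in the sense of Definition~\ref{def:local}. They need $(1+o(1))\log n/\log\log n$ atoms per dependency, and this many suffice. None has linear size (Theorem~\ref{th:local}).
\end{enumerate}

Section~\ref{sec:prel} recalls PC(ID). Section~\ref{sec:trans} presents the translation, and Section~\ref{sec:main} proves it correct. Section~\ref{sec:local} treats local translations. We close with related work and open questions.

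\section{Preliminaries}\label{sec:prel}

\subsection{Syntax}

\emph{PC-formulas} are built from atoms, $\top$ and $\bot$ with $\neg,\land,\lor$. The connectives $\supset$ and $\equiv$ are abbreviations. A \emph{definition} is a finite set of rules $P\rul\varphi$, where $P$ is an atom and $\varphi$ is a PC-formula. The heads of the rules are its \emph{defined} atoms, and the other atoms are \emph{open}. An occurrence is \emph{positive} if it lies under an even number of negations, and \emph{negative} otherwise. A definition is \emph{positive} if its defined atoms occur only positively in its bodies. A \emph{PC(ID)-formula} is a Boolean combination of PC-formulas and definitions.

The \emph{size} $|F|$ of an expression $F$ is its number of symbol occurrences, an atom or variable counting as one symbol. Rules with the same head can be merged by disjunction. We therefore assume that a definition $D$ to be translated has a single rule $P\rul\varphi_P$ for each defined atom $P$.

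\subsection{Semantics}

Three-valued interpretations take values in $\{\Tr,\Fa,\Un\}$ and evaluate PC-formulas by Kleene's tables. We write $I\leq_p J$ if $J$ agrees with $I$ wherever $I$ is not $\Un$. A formula that is true or false in $I$ then has the same value in $J$. The interpretation $I[U/v]$ gives the value $v$ to the atoms of $U$ and agrees with $I$ elsewhere.

Let $I_O$ be a two-valued interpretation of the open atoms of $D$. A \emph{well-founded induction} $I^0,I^1,\dots$ starts from $I_O$ with all defined atoms unknown. It has two kinds of steps:
\begin{enumerate}
\item $I^{j+1}=I^j[P/\Tr]$, where $P$ is unknown in $I^j$ and some body for $P$ is true in $I^j$;
\item $I^{j+1}=I^j[U/\Fa]$, where $U\neq\emptyset$ consists of atoms unknown in $I^j$, and all bodies for atoms of $U$ are false in $I^{j+1}$.
\end{enumerate}
All \emph{terminal} inductions, those that cannot be extended, end in the same interpretation $I_O^D$~\cite{DV07}. We call it the \emph{well-founded model}. A two-valued $I$ with open part $I_O$ is a \emph{model} of $D$ if $I=I_O^D$. The definition is \emph{total in the context of} a theory $T$ if $I_O^D$ is two-valued for the open part $I_O$ of every model of $T$. A positive definition is total in every context, and its well-founded model is its least fixpoint. A sequent $\Gamma\to\Delta$ is \emph{valid} if every model of $\bigwedge\Gamma$ satisfies $\bigvee\Delta$.

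The next two propositions are versions of known facts~\cite{VRS91,PT05}. They are needed only in Section~\ref{sec:local}.

Call a two-valued $J$ \emph{stable} for a definition $E$ if it satisfies the rules, read as implications, and has a \emph{timing}. This is a map $\theta$ from the true defined atoms to $\mathbb Q$ such that each true defined atom $X$ has a \emph{justifying} rule $X\rul\varphi$. The rule is justifying if $\varphi$ is true when each positive occurrence of a defined atom $Y$ is read as ``$Y$ is true and $\theta(Y)<\theta(X)$'', and all other occurrences are evaluated in $J$.

\begin{proposition}\label{pr:stable}
Every model of $E$ is stable, with an injective timing. If $J$ is stable with open part $J_O$, and $J_O^E$ is two-valued, then $J$ is a model of $E$.
\end{proposition}
\begin{proof}
For the first claim, time each true atom by the step that derives it. For the second, we show $I^j\leq_p J$ along a well-founded induction. A step of the first kind preserves this, because $J$ satisfies the rules. Suppose that a step of the second kind falsifies atoms that are true in $J$. Take such an atom with least timing, and its justifying body $\varphi$. In the reading above, positive occurrences that are false in $I^{j+1}$ are false, and negative occurrences that are true in $I^{j+1}$ are true. Since $\varphi$ is false in $I^{j+1}$, it is false in this reading, a contradiction.\qed
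\end{proof}

\begin{proposition}\label{pr:rank}
Let $D$ have at most $n$ defined atoms. A two-valued $I$ is a model of $D$ iff the defined atoms have ranks $\rho(P)\in\{1,\dots,n\}$ such that
\begin{itemize}
\item if $P$ is true, then $\varphi_P$ is true in $I[\{Q:\rho(Q)\geq\rho(P)\}/\Un]$;
\item if $P$ is false, then $\varphi_P$ is false in $I[\{Q:\rho(Q)>\rho(P)\}/\Un]$.
\end{itemize}
\end{proposition}
\begin{proof}
Given an induction ending in $I$, rank each atom by the step that assigns it. Given ranks, treat them in increasing order. Derive the true atoms of the current rank one by one, and then falsify its false atoms together.\qed
\end{proof}

\section{A translation for PC(ID)}\label{sec:trans}

The translation passes through an intermediate language with rational variables. We first introduce this language and show how to remove its variables. We then use it to describe the well-founded model. Each application of a construction below introduces its own new atoms and variables.

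\subsubsection{Order systems.}
An \emph{order system} consists of finitely many PC-formulas and \emph{constraints} of the forms
\[ \gamma\gd x<y \qquad\text{and}\qquad \gamma\gd x=y, \]
where the \emph{guard} $\gamma$ is a PC-formula and $x,y$ are variables. A constraint is \emph{active} in an interpretation if its guard is true. A \emph{solution} is an assignment of rationals to the variables that satisfies the active constraints. A two-valued interpretation is \emph{feasible} if it satisfies the formulas and has a solution. Thus the uniqueness of a feasible interpretation concerns only atoms, never variables. A system without equalities is \emph{strict}.

\subsubsection{The definition of a strict system.}
For a strict system $S$, the positive definition $K(S)$ has a new atom $K_x$ for each variable $x$, with the rule
\[ K_x\rul\bigwedge_{(\gamma\gd y<x)\in S}(\neg\gamma\lor K_y). \]

\subsubsection{The search system of a graph.}
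Let $G$ be a finite directed graph without self-loops, possibly with parallel edges. Let $r$ be a node without incoming edges. The edges leaving a node $u$ are numbered $1,\dots,d(u)$. Each edge $e$ carries a PC-formula $\alpha_e$, and is \emph{enabled} when $\alpha_e$ is true.

By \emph{the search} we mean depth-first search from $r$. On entering $u$, it inspects the edges leaving $u$ in order. It follows an edge, and continues recursively from its target, iff the edge is enabled and the target has not yet been entered. It enters exactly the nodes reachable from $r$ by enabled edges.

The strict system $\DFS(G)$ has new atoms $R_v$ and $B_e$, and variables $t_{v,0},\dots,t_{v,d(v)}$, for all nodes $v$ and edges $e$. It contains the formula $R_r$ and, for $v\neq r$, the formula $R_v\equiv\bigvee_{e\text{ into }v}B_e$. If $e$ is the $i$th edge leaving $u$ and has target $v$, it also contains
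\[ B_e\supset(R_u\land\alpha_e),\qquad (R_u\land\alpha_e)\supset R_v \]
and the constraints
\begin{gather}
\top\gd t_{u,i-1}<t_{u,i},\qquad B_e\gd t_{u,i-1}<t_{v,0},\qquad B_e\gd t_{v,d(v)}<t_{u,i},\label{eq:tour}\\
R_u\land\alpha_e\land\neg B_e\gd t_{v,0}<t_{u,i-1}.\label{eq:seen}
\end{gather}

\subsubsection{Removing equalities.}
Let $S$ be an order system, from which we discard any equalities $x=x$. The nodes of the graph $G_S$ are the variables of $S$ and a new root $r$. There is an edge with formula $\top$ from $r$ to every variable. For each constraint $\gamma\gd x=y$ there are edges from $x$ to $y$ and from $y$ to $x$, both with formula $\gamma$. We fix any numbering of the edges.

The strict system $S^<$ consists of the formulas of $S$, the system $\DFS(G_S)$, and the following constraints on new variables $x^-,x^+$:
\begin{align*}
&\top\gd x^-<x^+ &&\text{for each variable $x$ of $S$},\\
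&B_e\gd y^-<x^-,\quad B_e\gd x^+<y^+ &&\text{for each edge $e$ from $x\neq r$ to $y$},\\
&\gamma\gd x^+<y^- &&\text{for each constraint $\gamma\gd x<y$ of $S$}.
\end{align*}
So each variable becomes an interval, and the intervals grow along a spanning tree of each class of equal variables.

\begin{example}
Let $S$ consist of $\top\gd x=y$, $A\gd y=z$ and $\top\gd z<x$. Let the edge to $x$ be the first edge leaving $r$. If $A$ is true, the search follows the path $r,x,y,z$, and $S^<$ demands $x^-<x^+<y^+<z^+<x^-$. If $A$ is false, $z$ is entered directly from $r$ and this cycle disappears.
\end{example}

\subsubsection{The network of a definition.}
The \emph{network} $N_D$ is a directed graph with a root $r$ and three further kinds of nodes: $\land$-gates, $\lor$-gates and \emph{delays}. A delay $s$ has one predecessor $p(s)$ and a guard $\gamma_s$ over the open atoms. The root and the delays are called \emph{switches}. There are nodes $T_P,F_P$ for each defined atom $P$, and nodes $\Tr(\chi),\Fa(\chi)$ for each occurrence $\chi$ of a subformula in a body.
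\begin{itemize}
\item $T_P$ is a delay with predecessor $\Tr(\varphi_P)$ and guard $\top$.
\item $F_P$ is an $\land$-gate with predecessors $\Fa(\varphi_P)$ and $r$.
\item If $\chi$ is an open atom or a constant, then $\Tr(\chi)$ and $\Fa(\chi)$ are delays with predecessor $r$. Their guards are $\chi$ and $\neg\chi$, respectively.
\item If $\chi$ is a defined atom $P$, they are $\land$-gates with the single predecessors $T_P$ and $F_P$, respectively.
\item If $\chi=\neg\chi_1$, they are $\land$-gates with the single predecessors $\Fa(\chi_1)$ and $\Tr(\chi_1)$, respectively.
\item If $\chi=\chi_1\land\chi_2$, then $\Tr(\chi)$ is an $\land$-gate on $\Tr(\chi_1),\Tr(\chi_2)$, and $\Fa(\chi)$ is an $\lor$-gate on $\Fa(\chi_1),\Fa(\chi_2)$. For $\chi_1\lor\chi_2$ the two kinds of gates are exchanged.
\end{itemize}

A set of nodes \emph{supports} an $\land$-gate if it contains all its predecessors, and an $\lor$-gate if it contains at least one. For a set $A$ of switches, let $\cl(A)$ be the greatest set of nodes that supports all its gates and whose switches lie in $A$. It exists because these conditions are preserved by unions. The map $\cl$ is monotone, $A\subseteq\cl(A)$, and a gate lies in $\cl(A)$ iff $\cl(A)$ supports it. If $A$ contains all switches, then $\cl(A)$ contains all nodes. Also $\cl(\emptyset)=\emptyset$. Otherwise $\cl(\emptyset)$ would contain a cycle of gates, hence some $F_P$, and hence $r$.

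Fix values for the open atoms. A set $A$ of switches is \emph{closed} if it contains $r$ and every delay $s$ with $\gamma_s$ true and $p(s)\in\cl(A)$. Let $A^*$ be the least closed set, and put $Z^*=\cl(A^*)$. Thus a cycle of gates may support itself, whereas a delay has to be derived.

\begin{example}
For $\{P\rul Q,\ Q\rul P\}$, the nodes $F_P$ and $F_Q$ lie on a cycle of gates and belong to $\cl(\{r\})$. For $\{P\rul\neg Q,\ Q\rul\neg P\}$, the cycle through $F_Q$ contains the delay $T_P$, and the cycle through $F_P$ contains $T_Q$. None of these four nodes belongs to $Z^*$.
\end{example}

\subsubsection{The order system of a definition.}
We give every node a level, which records when it joins $Z^*$. To make the order of the levels unique, we require that the switches be added in the order in which the search of the network finds them.

Take a new atom $Q_e$ for each edge $e$ into a gate, and put $\alpha_e=Q_e$. For the edge $e$ into a delay $s$, put $\alpha_e=\gamma_s$. Fix any numbering of the edges. The system $S_D$ contains $\DFS(N_D)$ and has further variables $\omega$ and $\ell_v$, for all nodes $v$. For each gate $v$ it contains the formula $\bigvee_{e\text{ into }v}Q_e$. For each edge $e$ from $u$ to a gate $v$ it contains
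\begin{equation}\label{eq:gate}
Q_e\gd\ell_u=\ell_v,\qquad
\neg Q_e\gd\begin{cases}\ell_u<\ell_v&\text{if $v$ is an $\land$-gate},\\ \ell_v<\ell_u&\text{if $v$ is an $\lor$-gate}.\end{cases}
\end{equation}
For each switch $s$ it contains
\begin{equation}\label{eq:switch}
R_s\gd\ell_s=t_{s,0},\qquad R_s\gd\ell_s<\omega,\qquad\neg R_s\gd\ell_s=\omega.
\end{equation}
A positive definition $H(D)$ will prevent cycles of gates from receiving levels that are too high. It has a new atom $H_v$ for each node, with the rule
\[
H_v\rul\begin{cases}
\top&\text{if $v$ is a switch},\\
\bigvee_{e=(u,v)}(Q_e\land H_u)&\text{if $v$ is an $\land$-gate},\\
\bigwedge_{e=(u,v)}(\neg Q_e\lor H_u)&\text{if $v$ is an $\lor$-gate}.
\end{cases}
\]

\begin{definition}[The translation]\label{def:trans}
Let $E_D=K(S_D^<)\cup H(D)$. Let $\psi_D$ be the conjunction of the formulas of $S_D^<$ and of all defined atoms of $E_D$. We write $P^\Tr$ and $P^\Fa$ for the atoms $R_{T_P}$ and $R_{F_P}$ of $\DFS(N_D)$.
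\end{definition}

\section{Main results}\label{sec:main}

\subsection{Correctness for order systems}

\begin{lemma}\label{le:strict}
An interpretation has a solution for a strict system $S$ iff all atoms $K_x$ are true in the model of $K(S)$ that extends it.
\end{lemma}
\begin{proof}
Both conditions say that the active constraints contain no cycle.\qed
\end{proof}

\begin{lemma}\label{le:dfs}
Every interpretation of the atoms of the formulas $\alpha_e$ has exactly one extension that is feasible for $\DFS(G)$. In it, $R_v$ holds iff the search enters $v$, and $B_e$ holds iff the search follows $e$. In every solution, the values $t_{v,0}$ of the entered nodes increase in the order of entry.
\end{lemma}
\begin{proof}
The described extension is feasible. For an entered node $v$, let $t_{v,0}$ be the moment at which the search enters $v$. Let $t_{v,i}$ be the moment at which it finishes with the $i$th edge of $v$. We count all these as distinct moments. For the other nodes take any increasing values. Constraint~\eqref{eq:seen} holds because its guard implies that $v\neq u$ was entered before $e$ was inspected.

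Now take any feasible extension and any solution. Call $v$ an $R$-node if $R_v$ holds, and $e$ a $B$-edge if $B_e$ holds. The $B$-edges join $R$-nodes, and each $R$-node other than $r$ has an incoming $B$-edge. The value $t_{v,0}$ increases along $B$-edges. So they form no cycle, and each $R$-node is reached from $r$ by a path of $B$-edges.

By~\eqref{eq:tour}, if such a path uses the $i$th edge of $u$ and ends in $w$, then $t_{u,i-1}<t_{w,0}<t_{u,i}$. These intervals are disjoint for different $i$. Hence two paths that part never meet again, and the $B$-edges form a tree on the $R$-nodes.

Traverse this tree, inspecting all edges of each node in order and following just the $B$-edges. By~\eqref{eq:tour}, the values of the variables increase along the traversal. Each followed edge is enabled and leads to a new node. If an enabled edge is inspected and not followed, then its target is an $R$-node, and by~\eqref{eq:seen} it has already been entered. So the traversal is the search.\qed
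\end{proof}

\begin{lemma}\label{le:equal}
Restriction is a bijection from the feasible interpretations of $S^<$ to those of $S$. Moreover, $|S^<|=O(|S|)$.
\end{lemma}
\begin{proof}
Each guard is copied a bounded number of times, which gives the size bound. Fix an interpretation that satisfies the formulas of $S$. By Lemma~\ref{le:dfs}, it has exactly one extension that is feasible for $\DFS(G_S)$. The variables of $\DFS(G_S)$ occur nowhere else. So it suffices to show that $S$ has a solution iff the constraints on the $x^\pm$ have one under this extension.

The active equalities partition the variables into classes. Whenever the search goes from $r$ to a variable, it enters exactly the class of that variable before returning. So the subtrees below $r$ are the classes. Let $c(x)$ be the top node of the subtree that contains $x$.

Suppose that the constraints on the $x^\pm$ are solved. Then
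\[ x^-\leq c(x)^-<c(x)^+\leq x^+ \]
for every $x$. Give $x$ the value $c(x)^-$. This satisfies the active equalities. For an active inequality $x<y$ we have $c(x)^-<x^+<y^-\leq c(y)^-$.

Conversely, if $S$ has a solution, then it has one in the integers. Let $m$ be the number of variables, and let $h(x)\in\{1,\dots,m\}$ be the depth of $x$ in the search tree. The values $x^\pm=x\pm h(x)/(2m+1)$ satisfy all three kinds of constraints.\qed
\end{proof}

\subsection{Correctness for networks}

Throughout this subsection we fix $D$ and a two-valued interpretation $I_O$ of its open atoms.

\begin{lemma}\label{le:net}
A defined atom $P$ is true in $I_O^D$ iff $T_P\in Z^*$. It is false in $I_O^D$ iff $F_P\in Z^*$.
\end{lemma}
\begin{proof}
For a three-valued $I$ extending $I_O$, put
\begin{align*}
Z(I)=\{r\}&\cup\{T_P:P^I=\Tr\}\cup\{F_P:P^I=\Fa\}\\
&\cup\{\Tr(\chi):\chi^I=\Tr\}\cup\{\Fa(\chi):\chi^I=\Fa\}.
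\end{align*}
Let $(I^j)$ be a terminal induction with limit $W$. We show that $Z^*=Z(W)$.

Let $A^j$ be the set of switches in $Z(I^j)$. An atom that is false in $I^j$ has a false body in $I^j$. Together with Kleene's tables, this shows that $Z(I^j)$ supports all its gates. Hence $Z(I^j)\subseteq\cl(A^j)$. We have $A^0\subseteq A^*$. A step of the second kind adds no switch. A step of the first kind adds one switch $T_P$, whose predecessor lies in $Z(I^j)$. By induction, $A^j\subseteq A^*$ for all $j$, and so $Z(W)\subseteq Z^*$.

For the converse, let $A$ be the set of switches in $Z(W)$. Put $Z=\cl(A)$ and $U=\{P:F_P\in Z\}$. We claim that no atom of $U$ is true in $W$. Otherwise, let $P$ be the first atom of $U$ to be made true, say in the step from $I^j$. Then for all $\chi$,
\[ \Tr(\chi)\in Z\text{ implies }\chi^{I^j}\neq\Fa,\qquad
\Fa(\chi)\in Z\text{ implies }\chi^{I^j}\neq\Tr. \]
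For a defined atom, the first implication holds because $I^j\leq_p W$, and the second by the choice of $P$. For open atoms and constants both hold by the definition of $A$. The other cases follow by induction, as $Z$ supports its gates. But $\Fa(\varphi_P)\in Z$ and $\varphi_P^{I^j}=\Tr$. This contradiction proves the claim.

Therefore $W\leq_p W'$, where $W'=W[U/\Fa]$. Another induction on subformulas gives $Z\subseteq Z(W')$. In particular, the body of every atom of $U$ is false in $W'$. If $W'\neq W$, the induction could be extended by a step of the second kind. Hence $\cl(A)\subseteq Z(W)$.

An atom whose body is true in $W$ is not false in $W$. It is not unknown either, since the induction is terminal. It follows that $A$ is closed, and so $Z^*\subseteq\cl(A)\subseteq Z(W)$.\qed
\end{proof}

A \emph{labelling} is a map $\ell$ from the nodes to $\mathbb Q$. An edge $(u,v)$ into a gate is \emph{tight} if $\ell(u)=\ell(v)$, and $u$ is then a \emph{tight predecessor} of $v$. The \emph{held} nodes are defined inductively. Switches are held, an $\land$-gate is held if some tight predecessor is held, and an $\lor$-gate is held if all its tight predecessors are held. We call $\ell$ \emph{exact} if
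\begin{enumerate}
\item[(a)] the label of each $\land$-gate is the maximum, and that of each $\lor$-gate the minimum, of the labels of its predecessors, and
\item[(b)] all nodes are held.
\end{enumerate}
By (a), every gate has a tight predecessor. By induction on held nodes, every node of an exact labelling is therefore reachable from a switch by tight edges.

\begin{lemma}\label{le:exact}
For $c\in\mathbb Q$, let $Z_c=\{v:\ell(v)\leq c\}$, and let $A_c$ be the set of switches in $Z_c$. Then $\ell$ is exact iff $Z_c=\cl(A_c)$ for all $c$. Consequently, every labelling of the switches extends to exactly one exact labelling. Its tight edges depend only on how the labels of the switches compare.
\end{lemma}
\begin{proof}
Let $\ell$ be exact. By (a), $Z_c$ supports its gates, so $Z_c\subseteq\cl(A_c)$. Suppose that $\cl(A_c)\setminus Z_c$ is non-empty. Among its nodes with the largest label, let $v$ be one that becomes held first. Then $v$ is a gate. If it is an $\land$-gate, it has a tight predecessor that is held earlier, and this predecessor lies in $\cl(A_c)$. If it is an $\lor$-gate, it has a predecessor $u\in\cl(A_c)$. Here $\ell(u)\geq\ell(v)$, so $u$ is tight by maximality, and hence held earlier. Both cases contradict the choice of $v$.

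Conversely, assume that $Z_c=\cl(A_c)$ for all $c$. A gate then lies in $Z_c$ iff $Z_c$ supports it, which gives (a). Let $X$ be the set of nodes with label $c$ that are not held. All of them are gates. Choose $c'<c$ such that no label lies strictly between $c'$ and $c$. An $\land$-gate in $X$ has its tight predecessors in $X$ and its other predecessors in $Z_{c'}$. An $\lor$-gate in $X$ has a tight predecessor in $X$. So $Z_{c'}\cup X$ supports its gates, and $X\subseteq\cl(A_{c'})=Z_{c'}$. Hence $X$ is empty, which gives (b).

The unique exact extension is thus $\ell(v)=\min\{c:v\in\cl(A_c)\}$. The minimum exists because $\cl(A_c)$ is empty for small $c$ and contains all nodes for large $c$. Two nodes have the same label iff they lie in the same sets $\cl(A_c)$. This depends only on the family of the sets $A_c$.\qed
\end{proof}

A \emph{schedule} is a list $\sigma=(s_0,\dots,s_m)$ of distinct switches with $s_0=r$. We also treat it as a set. Let $M$ be the number of nodes. Let $\ell_\sigma$ be the exact labelling that gives $s_i$ the label $i$, and all other switches the label $M$. The \emph{search for $\sigma$} is the search of $N_D$ in which the enabled edges are the tight edges of $\ell_\sigma$ and the edges into delays with true guards. Let $\run(\sigma)$ list the switches that it enters, in order of entry. We call $\sigma$ \emph{canonical} if $\run(\sigma)=\sigma$.

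The search depends on the schedule, so this is a fixpoint condition. It has a unique solution because the search never depends on the part of the schedule that still lies ahead.

\begin{lemma}\label{le:canon}
There is exactly one canonical schedule. Its search enters exactly the nodes of $Z^*$.
\end{lemma}
\begin{proof}
We begin with a claim. Suppose that $(s_0,\dots,s_i)$ is a prefix of each of $\sigma$, $\sigma'$ and $\run(\sigma)$. Then it is a prefix of $\run(\sigma')$, and the two runs either both end there or both continue with the same switch.

Indeed, by Lemma~\ref{le:exact}, the labellings $\ell_\sigma$ and $\ell_{\sigma'}$ agree wherever one of them is at most $i$. So an edge leaving such a node is enabled in both searches or in neither. Moves into gates preserve labels. Hence the search for $\sigma$ stays among these nodes until it enters a switch outside the prefix. The two searches coincide up to and including that move, or to the end if there is no such move. This proves the claim.

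Uniqueness follows by applying the claim to the longest common prefix of two canonical schedules. For existence, start with $\sigma=(r)$, which is a prefix of its run. While $\sigma$ is a proper prefix of $\run(\sigma)$, append the next switch of $\run(\sigma)$ to it. By the claim, the longer schedule is again a prefix of its own run. The process ends with a canonical schedule.

Let $\sigma$ be canonical. Every entered node has the label of an entered switch, so it lies in $\cl(\sigma)$. Conversely, a node of $\cl(\sigma)$ has a label $i<M$. It is reachable by tight edges from a switch, which must be $s_i$, and so it is entered. Thus the entered nodes form $\cl(\sigma)$.

A delay with a true guard and an entered predecessor is entered. Hence $\sigma$ is closed, and $A^*\subseteq\sigma$. For $i\geq1$, the guard of $s_i$ is true, and $p(s_i)$ is entered before $s_i$. So $p(s_i)$ has a label below $i$, that is, $p(s_i)\in\cl(\{s_0,\dots,s_{i-1}\})$. By induction on $i$ we get $\sigma\subseteq A^*$.\qed
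\end{proof}

\begin{lemma}\label{le:system}
Exactly one extension of $I_O$ is feasible for $S_D$ and makes all atoms $H_v$ true in the model of $H(D)$. In this extension, $R_v$ holds iff $v\in Z^*$.
\end{lemma}
\begin{proof}
Take such an extension and a solution, and consider the labelling $v\mapsto\ell_v$. By~\eqref{eq:gate}, $Q_e$ holds iff $e$ is tight. Each gate has a tight incoming edge, so~\eqref{eq:gate} gives (a). The atom $H_v$ says that $v$ is held, so (b) holds too.

Let $\sigma$ list the switches entered by the search under this extension. By Lemma~\ref{le:dfs} and~\eqref{eq:switch}, the labels of the switches compare as they do in $\ell_\sigma$. By Lemma~\ref{le:exact}, the tight edges are those of $\ell_\sigma$. Hence $\sigma$ is canonical. Lemma~\ref{le:canon} now determines the atoms $Q_e$, and Lemma~\ref{le:dfs} determines the atoms $R_v$ and $B_e$, with $R_v$ as stated.

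For existence, let $\sigma$ be canonical. Make $Q_e$ true iff $e$ is tight in $\ell_\sigma$. Take the feasible extension for $\DFS(N_D)$, with a solution. Choose $\omega$ above all $t_{s,0}$, label the switches according to~\eqref{eq:switch}, and extend to an exact labelling. By Lemma~\ref{le:exact}, it has the same tight edges as $\ell_\sigma$. Now (a) gives~\eqref{eq:gate} and the formulas $\bigvee Q_e$, and (b) makes all $H_v$ true.\qed
\end{proof}

\subsection{The translation theorem}

\begin{theorem}[Linear translation]\label{th:main}
For every definition $D$, the definition $E_D$ is positive and defines only new atoms, and $|E_D|+|\psi_D|=O(|D|)$. Every two-valued interpretation $I_O$ of the open atoms of $D$ has exactly one extension $J$ to the new atoms such that $J\models E_D\land\psi_D$. For each defined atom $P$ of $D$,
\[ J\models P^\Tr\iff I_O^D(P)=\Tr,\qquad J\models P^\Fa\iff I_O^D(P)=\Fa. \]
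\end{theorem}
\begin{proof}
The network has $O(|D|)$ nodes and edges, and its guards have bounded size. So $S_D$ and $H(D)$ have size $O(|D|)$. By Lemma~\ref{le:equal}, so do $S_D^<$ and $K(S_D^<)$. Both parts of $E_D$ are positive, and neither mentions the defined atoms of the other. Hence $E_D$ is positive and equivalent to their conjunction.

By Lemma~\ref{le:strict}, the models of $E_D\land\psi_D$ correspond bijectively to the feasible interpretations of $S_D^<$ for which $H(D)$ makes all $H_v$ true. By Lemmas~\ref{le:equal} and~\ref{le:system}, exactly one of these extends $I_O$. In it, the atom $R_v$ of $\DFS(N_D)$ holds iff $v\in Z^*$. Lemma~\ref{le:net} completes the proof.\qed
\end{proof}

The construction is explicit. It takes linear time on a random access machine once the atoms of $D$ are numbered consecutively.

The extension $J$ exists whether or not $D$ has a model. So the same translation serves for positive and negative occurrences of $D$. For a PC(ID)-formula $F$, let $F^\circ$ be the PC-formula obtained by replacing each definition $D$ by
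\[ D^\circ=\bigwedge_{P\text{ defined in }D}\bigl((P\land P^\Tr)\lor(\neg P\land P^\Fa)\bigr), \]
using disjoint sets of new atoms for different definitions. Let $E$ be the union of the $E_D$, and $\psi$ the conjunction of the $\psi_D$, over all definitions in the formula or sequent at hand.

\begin{corollary}\label{co:formula}
For every PC(ID)-formula $F$, the formula $E\land\psi\land F^\circ$ has size $O(|F|)$, and its only definition is positive. Restriction maps its models bijectively onto the models of $F$.
\end{corollary}
\begin{proof}
No $E_D$ mentions the defined atoms of another, so $E$ is equivalent to their conjunction. By Theorem~\ref{th:main}, each two-valued $I$ has exactly one extension $J\models E\land\psi$, and $I\models D$ iff $J\models D^\circ$.\qed
\end{proof}

\begin{corollary}\label{co:sequent}
A sequent $\Gamma\to\Delta$ is valid iff $E,\psi,\Gamma^\circ\to\Delta^\circ$ is valid. A definition $D$ is total in the context of a finite theory $T$ iff the sequent
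\[ E_D,\psi_D,T\to\bigwedge_{P\text{ defined in }D}(P^\Tr\lor P^\Fa) \]
is valid. Both sequents have linear size.
\end{corollary}
\begin{proof}
Both claims follow from the unique extensions given by Theorem~\ref{th:main}.\qed
\end{proof}

The calculus \ps{} proves every valid sequent that consists of PC-formulas and one definition in the antecedent~\cite[Theorem~2]{HWD}. The first sequent of Corollary~\ref{co:sequent} has this form, whatever definitions occur in $\Gamma\to\Delta$.

\begin{corollary}\label{co:asp}
For every PC(ID)-formula $F$ there is a normal logic program of size $O(|F|)$ whose stable models restrict bijectively to the models of $F$ over the atoms of $F$.
\end{corollary}
\begin{proof}
For each original or new atom $X$ that $E$ does not define, take the rules $X\rul\mathit{not}\ \bar X$ and $\bar X\rul\mathit{not}\ X$. Put the bodies of $E$ and the formula $\psi\land F^\circ$ in negation normal form, and replace $\neg X$ by $\bar X$. No negation remains, since the defined atoms of $E$ occur only positively. Naming all subformulas turns $E$ and a new rule $G\rul\psi\land F^\circ$ into Horn rules of linear total size. Finally, add $C\rul\mathit{not}\ C,\mathit{not}\ G$ for a new atom $C$. Each choice of values for the atoms $X$ determines the least model of the Horn rules, and gives a stable model iff that least model contains $G$. Now apply Corollary~\ref{co:formula}.\qed
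\end{proof}

\section{Complexity results for local translations}\label{sec:local}

Our translation connects unrelated rules. For instance, the root of $G_S$ visits all variables in a fixed order. We now show that a linear translation needs some such global feature.

View $D$ as a list of rules, one for each defined atom. A \emph{link} from $Q$ to $P$ is an occurrence of the defined atom $Q$ in $\varphi_P$. Links are ordered by their position in the text. The \emph{shape} of $P$ consists of the body $\varphi_P$, with its links replaced by blanks, and the number of links leaving $P$.

\begin{definition}[Local translation]\label{def:local}
A \emph{local translation of width $k$} gives each link $k$ new atoms, and assigns a \emph{template} to each shape. A template consists of a finite set of rules and a PC-formula. It may mention the open atoms of the shape. It has placeholders for the head, for the atoms of each entering and each leaving link, and for any number of private atoms. Filling in the template for $P$, with fresh private atoms, gives the \emph{gadget} of $P$.

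Let $E(D)$ collect the rules of all gadgets, and let $\psi(D)$ be the conjunction of their formulas. The translation is \emph{correct for $D$} if $E(D)$ is total in the context of $\psi(D)$, and the models of $D$ are exactly the restrictions of the models of $E(D)\land\psi(D)$.
\end{definition}

Templates may be arbitrarily large, $E(D)$ need not be positive, and no bijection of models is required. The value of an atom reaches the rules that read it through link atoms. Making a bounded number of renamed copies of each rule is a local construction of bounded width. Binary level mappings give a local translation of width $\lceil\log_2n\rceil+1$ for definitions with at most $n$ defined atoms. One can do better by encoding a level in the order in which atoms are derived.

\begin{lemma}\label{le:upper}
If $(h!)^2\geq n$, then some local translation of width $2h+1$ is correct for all definitions with at most $n$ defined atoms.
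\end{lemma}
\begin{proof}
One atom of each link is constrained to have the truth value of the link's source. The gadget of $P$ uses private open atoms to choose ranks in $\{1,\dots,n\}$, one for $P$ and one for each entering link. Its formula checks the condition of Proposition~\ref{pr:rank} for $P$. It remains to force the two ends of each link to choose the same rank for its source.

Call the other atoms of the link $X_1,\dots,X_h,Y_1,\dots,Y_h$. There are $(h!)^2$ orderings of them that alternate between $X$'s and $Y$'s and begin with an $X$. Assign distinct such orderings $w_c$ to the ranks $c$. If the source chooses $c$, it defines each $X_i$ as the conjunction of the atoms before it in $w_c$. If the target chooses $c'$, it defines each $Y_i$ as the conjunction of the atoms before it in $w_{c'}$. These rules are positive, with the choices as open conditions. We require all $2h$ atoms to be true.

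If $c=c'$, all of them are derived. Otherwise, let $U$ in $w_c$ and $U'$ in $w_{c'}$ occupy the first position at which the orderings differ. If they are $X$-atoms, then $U'$ and the successor of $U$ in $w_c$ each require the other. If they are $Y$-atoms, the same holds for $U$ and the successor of $U'$ in $w_{c'}$. So some atom is not derived. Correctness follows from Proposition~\ref{pr:rank}.\qed
\end{proof}

For the lower bound, let $D_m$ consist of $A_0\rul\top$ and the rules
\[ P_i\rul Q_i\lor\neg A_{i-1},\qquad Q_i\rul P_i,\qquad A_i\rul\neg P_i\qquad(1\leq i\leq m). \]
Here and below, we list the rules for $P$-atoms first, then those for $Q$-atoms, and then those for $A$-atoms. The model of $D_m$ makes the $A_i$ true and all other atoms false. Let $a_i$ be the link from $P_i$ to $Q_i$, and $b_i$ the link from $Q_i$ to $P_i$. All $P_i$ have one shape, and so do all $Q_i$. Hence the number of atoms of $a_i$ that actually occur in a given translation does not depend on $i$ or $m$. The same holds for $b_i$.

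\begin{lemma}\label{le:lower}
Suppose that a local translation is correct for all definitions with at most $n$ defined atoms. Suppose also that at most $k$ atoms of each of $a_i$ and $b_i$ occur in its translation of $D_m$. Then $n<(4k+1)(3^{k+1}k!+4)$.
\end{lemma}
\begin{proof}
Put $m=3^kk!+1$, and assume that $n\geq(4k+1)(3m+1)$. We ignore link atoms that do not occur. Let $J$ be a model of $E(D_m)\land\psi(D_m)$. By Proposition~\ref{pr:stable}, it has an injective timing $\theta$. For each true defined atom, fix a gadget that contains a justifying rule for it.

\emph{Two similar links.}
The \emph{type} of $a_i$ records which of its atoms are true. For the true defined atoms, it also records which end of the link justifies each, and their order under $\theta$. Whether a link atom is open or defined does not depend on $i$. So there are at most $3^kk!$ types, and $a_i$ and $a_j$ have the same type for some $i<j$.

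\emph{Shifting the timing.}
If $\beta$ is an increasing bijection of $\mathbb Q$, then $\beta\circ\theta$ is a timing with the same justifying rules. Any increasing map on finitely many rationals extends to such a bijection. Choose $\beta$ so that it sends the timings on $a_i$ to the corresponding timings on $a_j$. Let $c_1<\dots<c_p$, with $p\leq2k$, be all the timings on $a_i$ and $b_i$.

We can change $(c_1,\dots,c_p)$ into $(\beta(c_1),\dots,\beta(c_p))$ one entry at a time, keeping the tuple strictly increasing. First lower the entries that must decrease, from left to right. Then raise those that must increase, from right to left. Allowing repetitions, we obtain timings $\theta_0=\theta,\theta_1,\dots,\theta_{2k}$ of $J$. Any two consecutive ones agree on $a_i$ or on $b_i$. Moreover, $\theta_{2k}$ on $a_i$ equals $\theta$ on $a_j$.

Take disjoint copies of $D_m$ and $J$, numbered $0,\dots,4k$. Give copy $2g$ the timing $\theta_g$. Give copy $2g+1$ the timing $\theta_{g+1}$ if this agrees with $\theta_g$ on $a_i$, and the timing $\theta_g$ otherwise. In each of the following disjoint pairs, the two links have the same type and the same timings:
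\begin{itemize}
\item $a_i$ in copies $2g$ and $2g+1$, for $0\leq g<2k$;
\item $b_i$ in copies $2g+1$ and $2g+2$, for $0\leq g<2k$;
\item $a_i$ in copy $4k$ and $a_j$ in copy $0$.
\end{itemize}

\emph{Crossing the links.}
Form $D^*$ from the union of the copies by exchanging the two occurrences in each pair. It has $(4k+1)(3m+1)\leq n$ defined atoms. Shapes are unchanged, and so are the positions of the links in the gadgets. Give each crossed link the values and timings common to its pair, and keep all other values and timings. Call the resulting interpretation $J^*$.

Every gadget sees the same values and timings as before, and the same atoms in it are defined. Each true defined link atom is still justified at the end recorded in its type. So $J^*$ satisfies $\psi(D^*)$ and is stable for $E(D^*)$. By totality and Proposition~\ref{pr:stable}, it is a model of $E(D^*)$. By correctness, $D^*$ has a model in which exactly the $A$-atoms are true.

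Consider a well-founded induction that ends in this model. The bodies of the false atoms are disjunctions of literals. Hence the source of every link is assigned no later than its target, and strictly earlier if the target is an $A$-atom. So no cycle of links contains an $A$-atom.

However, performed along the chain of copies, each crossing merges two directed cycles of links into one. The resulting cycle contains the atoms $P_i$ and $P_j$ of copy $0$. That copy also retains the path $P_i,A_i,P_{i+1},\dots,P_j$. So its atom $A_i$ lies on a cycle, a contradiction.\qed
\end{proof}

\begin{theorem}[Cost of locality]\label{th:local}
The least width of a local translation that is correct for all definitions with at most $n$ defined atoms is
\[ (1+o(1))\,\frac{\log n}{\log\log n}. \]
Every local translation that is correct for these definitions, whatever its width, maps one of them of size $O(n)$ to a formula with $\Omega(n\log n/\log\log n)$ distinct atoms.
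\end{theorem}
\begin{proof}
The least $h$ with $(h!)^2\geq n$ satisfies $2h=(1+o(1))\log n/\log\log n$. So Lemma~\ref{le:upper} gives the upper bound.

For the lower bounds, let $k$ be the larger of the numbers of occurring atoms of $a_i$ and of $b_i$. It is at most the width. Lemma~\ref{le:lower} gives $\log n\leq k\log k+O(k)$, and hence $k\geq(1-o(1))\log n/\log\log n$. For $m=\lfloor(n-1)/3\rfloor$, the translation of $D_m$ contains at least $mk$ distinct link atoms.\qed
\end{proof}

\section{Conclusions, related and further work}

When new atoms are allowed, the totality restriction of \ps{} costs only a constant factor in the size of sequents. A single positive definition suffices, and models are preserved one to one. Local translations cannot reach this bound.

The closest earlier result is the reduction of Pelov and Ternovska~\cite{PT05}, from which we take the idea of describing models by comparisons of levels. Hitzler and Wendt~\cite{HW05} characterize the three-valued well-founded model by level mappings. For the stable semantics, Janhunen~\cite{Jan04} uses canonical binary levels to obtain a bijective translation of size $O(s\log n)$. The translations of~\cite{PT05,Jan04} end in pure propositional logic, while ours keeps one positive definition, so we do not improve their bounds for that target. Translations into difference logic~\cite{Nie08,HDD10} avoid binary levels by leaving numerical variables in the output. Flum, Kubierschky and Lud\"ascher~\cite{FKL97} show that total and partial well-founded Datalog have the same expressive power on finite structures. On the proof-theoretic side, the calculus of Van den Eede and Denecker~\cite{VD26} is sound for the stable semantics, and so cannot refute a non-total definition that has a stable model.

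Several of our tools are borrowed. Lemma~\ref{le:strict} is a standard encoding of acyclicity; see Gebser, Janhunen and Rintanen~\cite{GJR14}. The network is a form of Van Gelder's alternating fixpoint~\cite{VG93}. The nesting properties of depth-first search are classical~\cite{Tar72}, and Courcelle~\cite{Cou95} used depth-first trees in definability arguments. Exchanging two indistinguishable edges is a familiar device in monadic NP~\cite{FSV95} and in local certification~\cite{GS16}. In Lemma~\ref{le:lower} the edges also carry timings from an infinite set, which is why the chain of shifted copies is needed.

Two questions remain. First, Theorem~\ref{th:main} determines the new atoms implicitly, through constraints. It leaves open whether a total definition of linear size can compute $P^\Tr$ and $P^\Fa$ from the original open atoms alone. Second, Hou, Wittocx and Denecker note that their direct correspondence between fixpoint expressions and definitions does not cover nested expressions. We do not know whether arbitrarily alternating least and greatest fixpoints have a translation of linear size.

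\end{document}
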